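# A Short Stability Proof for Switched Negative Imaginary Systems with Weak Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Petersen and Vladimirov (2023) state that, under three assumptions and a positive definiteness condition, the feedback interconnection of a switched nonlinear negative imaginary (NI) system and a switched nonlinear output strictly negative imaginary (OSNI) system is asymptotically stable. We show by a linear counterexample that this is false as stated. We give a short proof, using no invariance principle, under the one additional hypothesis that the times between switches do not tend to zero. No weaker condition on the switching instants alone suffices. The additional hypothesis can be dropped if the three assumptions also hold for convex combinations of the subsystems.

## 1. Introduction

Negative imaginary (NI) systems theory provides stability results for positive feedback loops, such as flexible structures with colocated force actuators and position sensors; see Lanzon and Petersen (2008). A nonlinear version, based on the inequality $\dot V\le u^T\dot y$, was developed in Ghallab et al. (2018).

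Shi et al. (2023) extended this theory to switched systems. Their main result, Theorem 3, asserts asymptotic stability for the interconnection of a switched NI system and a switched output strictly negative imaginary (OSNI) system. It allows finitely many switches on each bounded time interval and imposes no dwell time. The proof appeals to LaSalle's invariance principle. We know of no other proof or correction of this theorem.

Invariance principles can fail under fast switching; see Hespanha (2004). Their switched versions therefore restrict the switching signal (Bacciotti and Mazzi, 2005; Hespanha et al., 2005; Liu et al., 2009), or examine an enlarged set of limiting trajectories (Jouan and Naciri, 2013; Mancilla-Aguilar and García, 2017).

The present paper shows that this failure occurs under the hypotheses of Shi et al. (2023). **Their Theorem 3 and Corollary 1 are false as printed, so they cannot be proved in that generality.** We prove the theorem, with its other hypotheses unchanged, for every switching signal whose times between switches do not tend to zero. For every remaining sequence of switching instants, we construct a counterexample. The convergence argument needs only that a positive continuous function on a compact set has a positive minimum. It involves no limit sets or limiting trajectories.

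The ingredients of this proof have precedents. The storage function and the steady-state reasoning come from Shi et al. (2023). The condition on the switching signal is the weak dwell time of Hespanha (2004), Hespanha et al. (2005) and Liu et al. (2009). Uniform decrease on an annulus is a classical device, used for analytic switched systems with a fixed dwell time in Jouan and Naciri (2015, proof of Theorem 5.1). Our contribution is the resulting short proof and the exact determination of the admissible switching instants.

Section 2 sets out the definitions and assumptions. Section 3 contains the short proof. Section 4 treats fast switching, giving the counterexamples and a version of the theorem without dwell time. Section 5 confirms the conclusion of the example in Shi et al. (2023), and Section 6 concludes.

**Notation**: $\|\cdot\|$ is the Euclidean norm. A bar marks a constant signal, and a tilde marks a quantity belonging to the system $H_2$. Identities involving inputs or time derivatives hold almost everywhere.

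## 2. Preliminaries

Consider a switched system
$$
\dot x=f_\sigma(x,u),\qquad y=h(x), \tag{1}
$$
with $x\in\mathbb R^n$ and $u,y\in\mathbb R^p$. The mode set $\mathcal I$ is finite, each $f_i$ is Lipschitz, $h$ is $C^1$, and the state does not jump. The signal $\sigma:[0,\infty)\to\mathcal I$ is piecewise constant and right continuous, with finitely many switches on each bounded interval. It takes the value $i_k$ on $[t_k,t_{k+1})$, where $t_0=0$.

The signal may depend on the state. In that case we presuppose, as usual, that solutions exist and can be continued while they remain bounded.

**Definition 1** (Shi et al., 2023). The system (1) is *switched NI* if there are positive semidefinite $C^1$ functions $V_i$ and a number $\epsilon\ge0$ such that:

1. along every solution in any fixed mode $i$,
$$
\dot V_i\le u^T\dot y-\epsilon\|\dot y\|^2; \tag{2}
$$
2. $V_{i_{k+1}}\le V_{i_k}$ on $\mathbb R^n$ at every switch.

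It is *switched OSNI* if this holds with $\epsilon>0$.

**Definition 2.** The signal $\sigma$ has a *weak dwell time* if, for some $\tau>0$, it is constant on each of infinitely many disjoint closed intervals of length $\tau$. Equivalently, it switches finitely often or $t_{k+1}-t_k\not\to0$.

Let $H_1$ and $H_2$ be of the form (1), with a common switching signal. Their positive feedback interconnection is given by $u=\tilde y$ and $\tilde u=y$. With $z=(x,\tilde x)$, it reads
$$
\dot z=F_\sigma(z),\qquad F_i(z)=\big(f_i(x,\tilde h(\tilde x)),\ \tilde f_i(\tilde x,h(x))\big). \tag{3}
$$
Each $F_i$ is locally Lipschitz. Its flow is denoted by $\Phi_i^t$.

The following assumptions are those of Shi et al. (2023). They concern time intervals of positive length, and the first two apply to both systems.

**Assumption I**: The output is constant if and only if the state is constant. The output vanishes identically if and only if the state does.

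**Assumption II**: If the state is constant, so is the input. If the state vanishes identically, so does the input.

**Assumption III**: If the cascade defined by $\tilde u=y$ has a constant input $\bar u\ne0$ and a constant output $\bar{\tilde y}$, then $\bar u\ne\bar{\tilde y}$.

We say that the *standing hypotheses* hold if $H_1$ is switched NI, $H_2$ is switched OSNI, Assumptions I–III are satisfied, and each function
$$
W_i(z)=V_i(x)+\tilde V_i(\tilde x)-h(x)^T\tilde h(\tilde x) \tag{4}
$$
is positive definite. These are the hypotheses of Theorem 3 in Shi et al. (2023). From now on, $\epsilon>0$ is the constant in (2) for $H_2$.

**Remark 1.** As in the original proof, the assumptions are understood to apply to each mode. Theorem 1 uses them only in fixed modes, and uses Assumption III only at equilibria. The counterexamples in Theorem 2 satisfy them on every interval and under every switching signal.

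## 3. Stability of the interconnection under weak dwell time

**Theorem 1.** *Under the standing hypotheses, the origin of (3) is Lyapunov stable, and every bounded solution whose switching signal has a weak dwell time tends to the origin.*

*In particular, if the switching signal of every solution has a weak dwell time, then the interconnection is asymptotically stable. If the $W_i$ are also radially unbounded, it is globally asymptotically stable.*

**Proof.** *Step 1: stability.* Put $w(t)=W_{\sigma(t)}(z(t))$. Between switches, (2) and the feedback equations give
$$
\dot w\le u^T\dot y+\tilde u^T\dot{\tilde y}-\epsilon\|\dot{\tilde y}\|^2-\tilde y^T\dot y-y^T\dot{\tilde y}=-\epsilon\|\dot{\tilde y}\|^2 .
$$
By Condition 2 of Definition 1, $w$ cannot jump upward. Hence
$$
w(t)+\epsilon\int_s^t\|\dot{\tilde y}\|^2\le w(s),\qquad s\le t. \tag{5}
$$
Given $\rho>0$, choose $\delta\in(0,\rho)$ so that $W_i(\xi)<W_j(\eta)$ for all modes $i,j$ whenever $\|\xi\|<\delta$ and $\|\eta\|=\rho$. Then (5) gives
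$$
\|z(s)\|<\delta\ \Longrightarrow\ \|z(t)\|<\rho\quad\text{for all }t\ge s. \tag{6}
$$
Thus the origin is stable, and solutions starting near it are bounded. If the $W_i$ are radially unbounded, (5) bounds every solution.

*Step 2: in a fixed mode, $\tilde y$ is constant on an interval only if $z\equiv0$ there.* By Assumptions I and II, each of the properties "constant" and "identically zero" passes along the chain
$$
\tilde y\ \longrightarrow\ \tilde x\ \longrightarrow\ \tilde u=y\ \longrightarrow\ x .
$$
So if $\tilde y$ is constant, the loop is at an equilibrium with $u=\tilde y$. Assumption III forces $\tilde y=0$, and the chain gives $z=0$.

*Step 3: convergence.* Suppose a bounded solution with a weak dwell time $\tau$ does not tend to $0$. By (6), it stays in a compact set $K$ with $0\notin K$. Decrease $\tau$, if necessary, so that every $\Phi_i^\tau$ is defined on $K$. The functions
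$$
\xi\ \longmapsto\ W_i(\xi)-W_i(\Phi_i^\tau(\xi)),\qquad i\in\mathcal I,
$$
are continuous on $K$. They are positive there, by (5) in the fixed mode $i$ and by Step 2. Hence they have a common lower bound $d>0$.

The nonincreasing function $w$ therefore drops by at least $d$ on each of infinitely many disjoint intervals. This contradicts $w\ge0$. $\blacksquare$

**Remark 2.** The number $\tau$ may depend on the solution, and the switching between the intervals of length $\tau$ may be arbitrarily fast. Assumption II is not needed for $H_1$. With common storage functions, Condition 2 of Definition 1 is automatic, so the modes may occur in any order. This gives the corrected form of Corollary 1 in Shi et al. (2023).

## 4. The interconnection under fast switching

We first show that the weak dwell time cannot be omitted from Theorem 1.

**Theorem 2.** *In each of the following settings, there are systems satisfying the standing hypotheses, with common quadratic storage functions, and a time-dependent switching signal for which (3) is not asymptotically stable.*

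*(a) Both systems are linear, and there are two modes.*

*(b) The switching instants are any prescribed sequence $0=t_0<t_1<\cdots$ with $t_k\to\infty$ and $t_{k+1}-t_k\to0$.*

**Proof.** Let $\phi:\mathbb R\to\mathbb R$ be odd, 1-Lipschitz, and positive and convex on $(0,\infty)$. Consider
$$
\begin{aligned}
H_1:&\quad \dot x_1=a\,x_2,\quad \dot x_2=a\,(u-x_1),\quad y=x_1,\\
H_2:&\quad \dot{\tilde x}=\phi(\tilde u-2\tilde x),\quad \tilde y=\tilde x,
\end{aligned}
$$
where the mode is the value of $a\in\{\pm1,\pm2\}$.

*The standing hypotheses hold.* Take $V=\frac12(x_1^2+x_2^2)$ and $\tilde V=\tilde x^2$, and write $r=\tilde u-2\tilde x$. Then
$$
\dot V=u\dot y,\qquad \dot{\tilde V}=\tilde u\dot{\tilde y}-r\phi(r)\le\tilde u\dot{\tilde y}-\dot{\tilde y}^2 .
$$
So $H_1$ is switched NI and $H_2$ is switched OSNI. The function (4) is
$$
W=\tfrac12\big((x_1-\tilde x)^2+x_2^2+\tilde x^2\big),
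$$
which is positive definite.

Under any switching signal, a constant $y$ forces $x=(y,0)$ and $u=y$. A constant $\tilde y$ forces $\tilde u=2\tilde y$. These facts give Assumptions I and II. In the cascade they give $\bar u=2\bar{\tilde y}$, and hence Assumption III.

*A criterion for nonconvergence.* Put $\theta(t)=\int_0^t a$. We claim that the origin is not attractive if
$$
\int_0^\infty\theta\,\phi(\theta)\,dt\le\tfrac14 . \tag{7}
$$
Start the closed loop at $(x_1,x_2,\tilde x)=(0,\delta,0)$, with any $\delta\in(0,1]$. Since $\dot W=-r\phi(r)$, we have $\int_0^\infty r\phi(r)\,dt\le\delta^2/2$. Define
$$
q=(x_1-\tilde x)\sin\theta+x_2\cos\theta .
$$
Then $q(0)=\delta$, and differentiation gives $\dot q=-\phi(r)\sin\theta$. Therefore
$$
|\dot q|\le|\theta|\,|\phi(r)|\le\delta^{-1}r\phi(r)+\delta\,\theta\phi(\theta).
$$
For the second inequality, the first term suffices when $|r|\ge\delta|\theta|$. Otherwise, monotonicity and convexity give $|\phi(r)|\le\phi(\delta|\theta|)\le\delta\phi(|\theta|)$, and the second term suffices.

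Integration yields $q(t)\ge\delta-\delta/2-\delta/4=\delta/4$ for all $t$. So $z(t)\not\to0$, however small $\delta$ is. This proves the claim, and it remains to arrange (7).

*Part (a).* Take $\phi(r)=r$. For $m=2,3,\dots$ in turn, let $a=1$ for a time $1/m$ and then $a=-1$ for a time $1/m$. The harmonic series diverges, so each bounded interval contains finitely many switches. Moreover,
$$
\int_0^\infty\theta^2\,dt=\frac23\sum_{m\ge2}\frac1{m^3}\le\frac23\Big(\frac18+\int_2^\infty\frac{ds}{s^3}\Big)=\frac16 .
$$

*Part (b).* Put $\tau_k=t_{k+1}-t_k$. On $[t_k,t_{k+1})$, take $|a|=1$ for even $k$ and $|a|=2$ for odd $k$, so that the mode changes at every prescribed instant. Choose the sign so that $a\,\theta(t_k)\le0$. Then
$$
|\theta(t_{k+1})|\le\max\{|\theta(t_k)|-\tau_k,\ 2\tau_k\}.
$$
Fix $\eta>0$. For large $k$ we have $2\tau_k\le\eta$. Since $\sum\tau_k=\infty$, the sequence $|\theta(t_k)|$ then enters $[0,\eta]$ and stays there. As $\theta$ is affine between switches, it follows that $\theta(t)\to0$.

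For $m\ge1$, put $g_m(s)=\max\{s-1/m,0\}$. The integral $J_m=\int_0^\infty|\theta|\,g_m(|\theta|)\,dt$ is finite, because its integrand is continuous and vanishes for large $t$. Let $\phi$ be the odd function with
$$
\phi(s)=\sum_{m\ge1}\frac{2^{-m}}{1+4J_m}\,g_m(s),\qquad s\ge0 .
$$
It is 1-Lipschitz, and positive and convex on $(0,\infty)$. The integral in (7) equals $\sum_m 2^{-m}J_m/(1+4J_m)\le\frac14$. $\blacksquare$

Theorems 1 and 2(b) together give an exact characterization.

**Corollary 1.** *Fix $0=t_0<t_1<\cdots$ with $t_k\to\infty$. The standing hypotheses imply asymptotic stability, for all systems and all signals with these switching instants, if and only if $t_{k+1}-t_k\not\to0$.*

**Remark 3.** The gap in the original proof lies in its final passage to a limit set. The assumptions describe solutions of the switched system, but a limit of solutions need not be a solution. In Theorem 2(a), the two vector fields of $H_1$ average to zero. Fast switching can therefore nearly freeze a nonzero state at which the output vanishes.

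This suggests a second correction, which strengthens the assumptions instead of restricting the switching. Consider the *relaxed systems*
$$
\dot x=\sum_i\lambda_i(t)f_i(x,u),\qquad \dot{\tilde x}=\sum_i\lambda_i(t)\tilde f_i(\tilde x,\tilde u), \tag{8}
$$
with the same outputs as before and measurable weights $\lambda_i\ge0$ summing to one. The limiting argument below is standard; compare Jouan and Naciri (2013, Proposition 2).

**Theorem 3.** *Suppose the standing hypotheses hold, and Assumptions I–III also hold for (8) with all such weights. Then the conclusions of Theorem 1 hold without any dwell-time condition.*

**Proof.** Step 1 of the proof of Theorem 1 is unchanged, and Step 2 now applies to (8). Let $z$ be a bounded solution, so that $\dot z$ is also bounded. By the Arzelà–Ascoli theorem, a subsequence of the functions $z_j(t)=z(j+t)$, $j=1,2,\dots$, converges uniformly on $[0,1]$ to some $z^*$. By the Cauchy–Schwarz inequality and (5),
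$$
\|\tilde y(j+t)-\tilde y(j)\|^2\le\int_j^\infty\|\dot{\tilde y}\|^2\longrightarrow0,\qquad 0\le t\le1. \tag{9}
$$
Hence $\tilde y$ is constant along $z^*$.

Let $\lambda_i^j$ be the indicator function of $\{t\in[0,1]:\sigma(j+t)=i\}$. Along a further subsequence, these functions converge weakly in $L^2$ to weights $\lambda_i\ge0$ summing to one. Since $F_i(z_j)\to F_i(z^*)$ uniformly, we may pass to the limit in
$$
z_j(t)=z_j(0)+\sum_i\int_0^t\lambda_i^j\,F_i(z_j).
$$
Thus $z^*$ solves the interconnection of the systems (8), and Step 2 gives $z^*\equiv0$. So $z$ comes arbitrarily close to the origin, and (6) shows that $z(t)\to0$. $\blacksquare$

## 5. Illustrative example

Shi et al. (2023) apply their theorem to a nonlinear mass-spring-damper system controlled by a hybrid integrator-gain system (Deenen et al., 2017). They verify no dwell time, and the gain mode is not of the form (1). We check directly that their conclusion is nevertheless correct.

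The plant is
$$
\dot x_1=x_2,\qquad \dot x_2=-x_1^3-x_1-x_2+x_h. \tag{10}
$$
The controller state $x_h$ is absolutely continuous and satisfies $x_h^2\le k_hx_1x_h$, where $0<k_h\le1$. In particular, $|x_h|\le k_h|x_1|$. At almost every time, the controller is either in the integrator mode $\dot x_h=\omega_hx_1$, with $\omega_h\ge0$, or in the gain mode, where $x_h=k_hx_1$ and $\dot x_h=k_hx_2$.

Their storage function can be written as
$$
W=\tfrac14x_1^4+\tfrac12x_2^2+\tfrac12(x_1-x_h)^2+\tfrac{1-k_h}{2k_h}x_h^2 ,
$$
which is positive definite and radially unbounded. In both modes,
$$
\dot W=-x_2^2+(x_h/k_h-x_1)\dot x_h\le-\dot x_1^2 .
$$
Hence the origin is stable, and every solution on $[0,\infty)$ is bounded with bounded derivative.

As in (9), some sequence of time shifts of the solution converges uniformly on $[0,1]$ to a limit along which $x_1$ is constant. The integral form of (10) passes to this limit, giving $x_2=0$ and $x_h=x_1^3+x_1$. The inequality $|x_h|\le|x_1|$ also passes to the limit and forces $x_1=x_h=0$. By stability, the solution tends to the origin.

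## 6. Conclusion

The stability theorem of Shi et al. (2023) requires an additional hypothesis. Under a weak dwell time it has a short proof: away from the origin, each switch-free interval of a fixed length uses up a fixed amount of stored energy. No weaker condition on the switching instants alone is sufficient. Without a dwell time, the conclusion still holds if Assumptions I–III are also imposed on the relaxed systems.
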